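# Annealing and Symmetry Breaking: A Short Proof of the Branching Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Parker, Gedeon and Dimitrov that $M$ identical classes of a quantizer split, at a generic bifurcation, along $M$ explicit branches with symmetry $S_{M-1}$. The proof uses only the implicit function theorem and the intermediate value theorem. Like the earlier proofs it needs a crossing condition, which the original statement leaves out. Ours is weaker than theirs: one $K\times K$ determinant must change sign along a regular curve of symmetric solutions. For the Information Distortion we show that this condition is automatic at the uniform quantizer and, for almost every source, at every generic bifurcation. An example shows that the theorem can fail for the remaining sources.

## 1 Introduction

We study the critical points of

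$$\max_{q\in\Delta}\; F(q,\beta),\qquad F(q,\beta)=G(q)+\beta D(q), \tag{1}$$

where $\Delta$ is the set of stochastic maps from $K$ symbols to $N$ classes, and $F$ does not change when the classes are relabelled. Such problems occur in Deterministic Annealing [2], Information Distortion [3] and the Information Bottleneck Method [4]. They are solved by following a solution as $\beta$ grows, and along the way classes that were identical come apart.

The main result of Parker, Gedeon and Dimitrov [1, Theorem 2], which we call the *branching theorem*, describes how this happens. Its proof is in [5], and is developed in [6, 7]. One computes the kernel of the Hessian of the Lagrangian, performs an equivariant Liapunov–Schmidt reduction, shows that $S_M$ acts absolutely irreducibly on the kernel, finds the lines fixed by $S_{M-1}$, and applies the Equivariant Branching Lemma of Vanderbauwhede and Cicogna [8].

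The shortest alternative we know is to restrict to a fixed point space and apply the Crandall–Rabinowitz theorem [9]; see [10] for a recent account. In addition to that theorem, this route requires straightening the symmetric branch, finding the kernel and range of the restricted Hessian, and expressing the crossing as a condition on that range.

Our proof needs no bifurcation theorem, no representation theory, and no description of these kernels and ranges. Two classes of a critical point have the same gradient, so their difference is annihilated by the average $C$ of a $K\times K$ Hessian block along the segment joining them. It therefore suffices to solve a nonsingular system and then make $\det C$ vanish. When the two classes coincide, $\det C$ is the determinant whose change of sign is used in [1] to detect the bifurcation.

The ingredients are classical. Restriction to a fixed point space is the idea behind the Equivariant Branching Lemma. The averaged Hessian is Hadamard's lemma, and it takes the place of the division by the amplitude in [9]. The rank one correction that makes our system nonsingular is due to E. Schmidt (see [11]). Deducing bifurcation from a change of sign goes back to Krasnosel'skii [12], whose theorem has a recent topological proof without reduction [13]. In related work, Zou et al. [14] use the implicit function theorem to resolve two coalescing points in scalar rate distortion problems.

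Section 3.2 contains the whole proof. Sections 3.3 and 3.4 address a separate question, namely when the crossing condition follows from the hypothesis printed in [1]. We end by turning the proof into a method for switching branches.

## 2 The cost functions

### 2.1 The general form

Write $q=(q^1,\dots,q^N)$, where the *class* $q^\nu\in\mathbb R^K$ has entries $q(\nu|y)$. The constraint is $\sum_\nu q^\nu=\mathbf 1$. As in [1], we work where $F$ is smooth, so all entries of $q$ are positive throughout. The cost functions in [1] are $S_N$-invariant with block diagonal Hessians, that is,

$$F(q,\beta)=\sum_{\nu=1}^N f(q^\nu,\beta),\qquad f=g+\beta d, \tag{2}$$

with $g$ and $d$ smooth on the positive orthant of $\mathbb R^K$. We write $\nabla f(a,\beta)$ and $B(a,\beta)$ for the gradient and Hessian of $f$ in its first argument. Theorem 1 holds for every function of the form (2).

### 2.2 Information Distortion and the Information Bottleneck

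Let $p(x,y)$ be a distribution on finite sets, with positive marginals and $|Y|=K$. We call $p(y)$ the *source* and $p(x|y)$ the *channel*. If $Y_N$ denotes the class assigned to $Y$, the two cost functions analyzed in [1] are

$$F=H(Y_N|Y)+\beta I(X;Y_N)\qquad\text{(Information Distortion)}, \tag{3}$$

$$F=-I(Y;Y_N)+\beta I(X;Y_N)\qquad\text{(Information Bottleneck)}. \tag{4}$$

Put $\bar a=\sum_y p(y)a_y$ and $a(x)=\sum_y p(x,y)a_y$. In both cases

$$d(a)=\sum_x a(x)\log\frac{a(x)}{p(x)\bar a}.$$

For (3) we have $g(a)=-\sum_y p(y)a_y\log a_y$, and for (4) we have $g(a)=-\sum_y p(y)a_y\log(a_y/\bar a)$.

## 3 Simplifying the proof

### 3.1 Symmetric solutions

The *equilibria* of the gradient flow of the Lagrangian of (1) are the solutions $(q,\lambda,\beta)$, with $\lambda\in\mathbb R^K$, of

$$\nabla f(q^\nu,\beta)+\lambda=0\quad(1\le\nu\le N),\qquad \sum_\nu q^\nu=\mathbf 1. \tag{5}$$

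The *isotropy group* of an equilibrium is the group of all permutations of the classes that fix it. Let $(q^*,\lambda^*,\beta^*)$ be an equilibrium with isotropy group $S_M$, where $1<M\le N$. Number the classes so that the first $M$, the *unresolved* ones, are the identical classes. They share a Hessian block $B^*$. Denote the other blocks by $R_\nu$, $\nu>M$. Following [1], we call the point a *generic bifurcation* if

$$\ker B^*\text{ is spanned by a unit vector }v,\text{ and every }R_\nu\text{ is nonsingular}. \tag{6}$$

For $1\le m\le M$, let $u_m$ be the vector in $(q,\lambda,\beta)$-space that equals $(M-1)v$ in class $m$, equals $-v$ in the other unresolved classes, and is zero elsewhere.

A point fixed by all permutations of the classes $2,\dots,M$ has unique coordinates $z=(a,r^{M+1},\dots,r^N,\lambda,\beta)$ and $h\in\mathbb R^K$ such that

$$q=\big(a+(M-1)h,\ a-h,\ \dots,\ a-h,\ r^{M+1},\dots,r^N\big). \tag{7}$$

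We identify $z$ with the $S_M$-fixed point $(z,0)$, and write $z^*$ for the bifurcation point. All the equations (5), except the one for class 1, are collected in

$$E(z,h):=\Big(\nabla f(a-h,\beta)+\lambda,\quad \big(\nabla f(r^\nu,\beta)+\lambda\big)_{\nu>M},\quad Ma+\sum_{\nu>M}r^\nu-\mathbf 1\Big)=0 .$$

The $S_M$-fixed equilibria are the solutions of $E(z,0)=0$, a system with one more unknown than equations. Suppose that $\partial_zE(z^*,0)$ has full rank. Deleting a suitable column then leaves an invertible matrix. Let $s$ be the corresponding coordinate of $z-z^*$. The nearby $S_M$-fixed equilibria form a smooth curve $\gamma(s)$ with $\gamma(0)=z^*$. The *crossing condition* is that

$$\partial_zE(z^*,0)\text{ has full rank, and }\det B(a,\beta)\text{ changes sign along }\gamma\text{ at }s=0. \tag{8}$$

Here a change of sign means one strict sign for small $s<0$ and the other for small $s>0$. The crossing is *transversal* if the determinant has nonzero derivative at $s=0$.

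The change of sign is the test for bifurcation in step 4 of [1, Algorithm 6], although it is not listed in the statement of the branching theorem. The proofs in [5, 6, 7] require more than (8). They take $MI+B^*\sum_{\nu>M}R_\nu^{-1}$ to be nonsingular, and the Equivariant Branching Lemma needs the critical eigenvalue to cross zero with nonzero speed in $\beta$.

These two requirements give a transversal crossing. Indeed, a null vector of $\partial_zE$ with $\dot\beta=0$ satisfies

$$\dot\lambda=-B^*\dot a,\qquad \dot r^\nu=R_\nu^{-1}B^*\dot a,\qquad \Big(MI+B^*\sum_{\nu>M}R_\nu^{-1}\Big)^T\dot a=0 .$$

So the first requirement gives full rank with $s=\beta-\beta^*$, and the second makes the zero of $\det B$ simple.

### 3.2 Symmetry breaking

**Theorem 1** *Let $F$ have the form (2). Let $(q^*,\lambda^*,\beta^*)$ be a generic bifurcation with isotropy group $S_M$, $1<M\le N$, that satisfies the crossing condition (8). Then for every small $t\ne0$ there are $M$ distinct equilibria*

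$$(q,\lambda,\beta)=\gamma(s(t))+t\,u_m+o(t),\qquad 1\le m\le M, \tag{9}$$

*where $s(t)\to0$ as $t\to0$. The isotropy group of the $m$-th is the copy of $S_{M-1}$ in $S_M$ that fixes $m$. Its displacement from $(q^*,\lambda^*,\beta^*)$ has orthogonal projection exactly $tu_m$ on $\operatorname{span}(u_1,\dots,u_M)$.*

*If the crossing is transversal, each family (9) is a smooth curve passing through the bifurcation point at $t=0$, the error term is $O(t^2)$, and the curve contains every nearby equilibrium with that isotropy group.*

The expression $(tu_m,\beta(t))$ for the branches in [1] is in the coordinates of the Liapunov–Schmidt reduction, and corresponds to our statement about the projection. Formula (9) also records the motion of the symmetric branch.

*Proof.* By symmetry it is enough to treat $m=1$. Use the coordinates (7), and put

$$C=C(z,h)=\int_0^1 B(a-h+\tau Mh,\beta)\,d\tau .$$

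Then $\nabla f(a+(M-1)h,\beta)-\nabla f(a-h,\beta)=MCh$. Hence $(z,h)$ is an equilibrium if and only if $E=0$ and $Ch=0$.

We first solve the system

$$E(z,h)=0,\qquad (C+vv^T)h=tv. \tag{10}$$

Its Jacobian with respect to $(z,h)$ at $(z^*,0)$ is

$$\begin{pmatrix}\partial_zE&\partial_hE\\ 0&B^*+vv^T\end{pmatrix}.$$

By (6), $B^*+vv^T$ is invertible, so deleting the column of $s$ leaves an invertible matrix. By the implicit function theorem, the nearby solutions of (10) are given by smooth functions $z(s,t)$, $h(s,t)$. At $t=0$ these are $z=\gamma(s)$ and $h=0$, so that $C=B(a,\beta)$.

Let $\delta(s,t)$ be the value of $\det C$ on these solutions. By (8) and continuity, for each small $\varepsilon>0$ the numbers $\delta(\pm\varepsilon,t)$ have opposite signs once $t$ is small enough. So $\delta(\cdot,t)$ has a zero, and a zero $s(t)$ of least modulus tends to $0$ with $t$.

At this zero, (10) gives $Ch=(t-v^Th)v$. The vector $v$ is not in the range of $C$, since otherwise the range of the singular matrix $C$ would contain that of the invertible matrix $C+vv^T$. Therefore

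$$v^Th=t\qquad\text{and}\qquad Ch=0,$$

and we have found an equilibrium.

It remains to read off its properties. A permutation fixing a point close to $q^*$ fixes $q^*$, and $h\ne0$, so the isotropy group is $S_{M-1}$. The projection is $tu_1$, because $h-tv\perp v$ and $S_M$-fixed vectors are orthogonal to every $u_k$. Differentiating (10) in $t$ at $s=t=0$ gives $\partial_th=v$, and then $\partial_tz=0$ because $(\partial_hE)v=(-B^*v,0,0)=0$. Thus

$$(z,h)=(\gamma(s),tv)+O\big(|t|(|s|+|t|)\big),$$

which proves (9).

If the crossing is transversal, then $\partial_s\delta(0,0)\neq0$, so $s(t)$ is locally unique and smooth, and the error is $O(t^2)$. Finally, any nearby equilibrium (7) with $h\ne0$ has $\det C=0$ and solves (10) with $t=v^Th$. It therefore lies on this curve. ∎

The same proof gives the branches with symmetry $S_k\times S_{M-k}$ studied in [7]. Give $k$ classes the value $a+(M-k)h$ and the other $M-k$ the value $a-kh$, and replace $a-h$ by $a-kh$ in $E$ and $C$.

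### 3.3 The crossing condition

We now assume only (6), as in the statement in [1], and consider the cost functions (3) and (4). Part (b) below uses Sard's theorem [15]: the critical values of a smooth map from a $K$-dimensional manifold to $\mathbb R^K$ form a set of Lebesgue measure zero.

**Proposition 2**

*(a) For (3), every generic bifurcation with $M=N$ has a transversal crossing.*

*(b) Fix $N$ and the channel. For (3) and Lebesgue almost every source, every generic bifurcation has a transversal crossing, whatever the values of $M$ and $\beta^*$.*

*(c) For (4), every generic bifurcation has $M=N$, and $(q^*,\lambda^*,\beta^*)+tu_m$ is an equilibrium with isotropy group $S_{N-1}$ for all small $t\ne0$.*

*Proof.* For (a) and (b), describe each class by its masses $w_y=p(y)q(\nu|y)$. The constraint becomes $\sum_\nu w^\nu=p$, where $p$ is the source. Apart from a linear term, which we absorb into $\lambda$, the function $f$ becomes

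$$f(w,\beta)=-\sum_yw_y\log w_y+\beta\sum_x(Tw)_x\log\frac{(Tw)_x}{\sum_yw_y},\qquad T_{xy}=p(x|y). \tag{11}$$

This change of variables preserves (6), (8) and transversality, and we keep the notation $g,d,B,E,z$ in the new variables. The source now appears only in the constraint.

Fix $M$. Let $\Sigma$ be the set of all $z$ whose blocks satisfy (6) and for which

$$\det B(a,\beta)=0,\qquad \nabla f(a,\beta)+\lambda=0,\qquad \nabla f(r^\nu,\beta)+\lambda=0\quad(\nu>M). \tag{12}$$

It is open in the solution set of (12). On $\Sigma$, the Jacobian of (12) with respect to $(\beta,\lambda,r)$ is block triangular, with diagonal blocks $\partial_\beta\det B$, $I$ and the $R_\nu$. The first of these is $v^T(\nabla^2d)v$ times the product of the nonzero eigenvalues of $B$. It is nonzero because $\beta\,v^T(\nabla^2d)v=-v^T(\nabla^2g)v>0$. Hence $\Sigma$ is a $K$-dimensional manifold with local coordinate $a$.

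Define $P:\Sigma\to\mathbb R^K$ by $P=Ma+\sum_{\nu>M}r^\nu$. The generic bifurcations for the source $p$ lie in $P^{-1}(p)$. The equations (12) together with $P=p$ form the square system $E(z,0)=0$, $\det B=0$. At a regular point of $P$ this system has an invertible Jacobian, which says exactly that the crossing is transversal.

If $M=N$, then $P=Na$ has no critical points. This proves (a).

In general, the critical values of $P$ form a null set by Sard's theorem. For $c>0$ we have $\nabla f(cw,\beta)=\nabla f(w,\beta)-(\log c)\mathbf 1$. So

$$(a,r,\lambda,\beta)\mapsto(ca,\,cr,\,\lambda+(\log c)\mathbf 1,\,\beta)$$

is a diffeomorphism of $\Sigma$ that multiplies $P$ by $c$. The critical values therefore form a cone, and meet the simplex of sources in a null subset of that simplex. Taking the union over $M$ proves (b).

For (c), return to the original variables. Here $f$ is homogeneous of degree one, so $\nabla f$ is constant along rays and $B(a,\beta)a=0$. Every block is thus singular, and (6) forces $M=N$. Each class of $q^*$ is then $\mathbf 1/N$, and $v$ is parallel to $\mathbf 1$. Adding $tu_m$ keeps each class on its ray and preserves the sum of the classes, so (5) continues to hold. Class $m$ alone differs from the others. ∎

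Part (b) is an instance of the standard parametric transversality argument. A similar passage from a cone to the simplex is used for mixture weights in [16].

**Corollary 3** *With (6) as the only nondegeneracy hypothesis, the $M$ smooth branches of the branching theorem exist for (4), for (3) at the uniform quantizer, and for (3) at every generic bifurcation when the source avoids a null set depending on the channel and $N$.*

The branches in (c) only move mass between equivalent classes. The transitions of (4) that change $I(X;Y_N)$ call for a different analysis [17], and we make no claim about them.

### 3.4 An exceptional source

The null set in Corollary 3 cannot be removed. So the branching theorem, if read with no hypothesis beyond (6), is false even for (3).

**Proposition 4** *For (3) there are a binary source and channel, and a generic bifurcation with $N=M+1$, near which the equilibria (7) with $h\neq0$ all have the same sign of $t=v^Th$. For one of the two choices of $v$ in (6), there is thus no branch with $t>0$.*

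*Proof.* Let $X,Y\in\{1,-1\}$, and let the channel preserve its input with probability $3/4$. Write the masses of a class as $w=\frac\rho2(1+\theta,1-\theta)$, and let $\eta(\theta)$ be the entropy of $\frac12(1+\theta,1-\theta)$. Then (11) reads

$$f=-\rho\log\rho+\rho\,\phi(\theta),\qquad \phi(\theta)=\eta(\theta)-\beta\eta(\theta/2),\qquad \phi''(\theta)=\frac{\beta-4-(\beta-1)\theta^2}{(1-\theta^2)(4-\theta^2)} .$$

Differentiate in the linear coordinates $(\rho,\rho\theta)$. The equilibrium equations say that all classes have the same slope $c=\phi'(\theta_\nu)$, that

$$\rho_\nu\propto e^{\phi(\theta_\nu)-c\theta_\nu},\qquad \sum_\nu\rho_\nu=1,$$

and that $\sum_\nu\rho_\nu\theta_\nu$ is the mean of $Y$. The Hessian block is the quadratic form $-\dot\rho^2/\rho+\rho\,\phi''(\theta)\dot\theta^2$. It is singular exactly when $\phi''(\theta)=0$, and its kernel is then spanned by $\dot w=(1,-1)$.

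For $\beta>4$ put $\alpha=\sqrt{(\beta-4)/(\beta-1)}$. The odd function $\phi'$ decreases from $+\infty$ on $(-1,-\alpha)$, increases on $(-\alpha,\alpha)$, and has a nondegenerate local maximum $c=\phi'(\alpha)>0$. It takes the value $c$ at exactly one point $\omega<-\alpha$, and $\phi''(\omega)\ne0$. Placing $M$ classes at $\alpha$ and one at $\omega$ gives a generic bifurcation for the source with mean

$$\mu(\beta)=\frac{M\alpha+\kappa\omega}{M+\kappa},\qquad\text{where}\quad \log\kappa=\int_\omega^\alpha(c-\phi')\,d\theta\ \ge\ 2c\alpha .$$

Fix $M\ge3$ so large that $\mu(5)>0$. As $\beta\to4$ we have $\mu<\alpha\to0$. As $\beta\to\infty$ we have $\alpha\to1$, $\omega\to-1$ and $c\ge\phi'(1/2)\to\infty$, so $\mu\to-1$. Hence $\mu$ attains its maximum at some $\beta^*>4$. Take the source with mean $\mu(\beta^*)$, and the generic bifurcation at $\beta^*$.

Consider a nearby equilibrium (7) with $h\ne0$, at parameter $\beta$, and write $\theta_1=\alpha(\beta)+\varepsilon$. Equal values of $\theta$ force equal values of $\rho$, so $\theta_2\ne\theta_1$. Since $\phi'(\theta_1)=\phi'(\theta_2)$ and the maximum at $\alpha$ is nondegenerate, we have $\varepsilon\ne0$ and

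$$\theta_2=\dots=\theta_M=\alpha(\beta)-\varepsilon+O(\varepsilon^2).$$

The common slope, the position of the last class and all the $\rho_\nu$ differ by $O(\varepsilon^2)$ from those of the configuration defining $\mu(\beta)$, uniformly for $\beta$ near $\beta^*$. Therefore

$$\mu(\beta^*)=\sum_\nu\rho_\nu\theta_\nu=\mu(\beta)-\frac{M-2}{M+\kappa}\,\varepsilon+O(\varepsilon^2).$$

As $\mu(\beta)\le\mu(\beta^*)$, this forces $\varepsilon<0$. Finally, $w^1-w^2=\rho_1\varepsilon\,(1,-1)+O(\varepsilon^2)$. The direction $(1,-1)$ corresponds to $\pm v$ in the original variables, so the sign of $\varepsilon$ determines the sign of $v^Th$. ∎

## 4 A branch switching algorithm

At a generic bifurcation with a transversal crossing, the system (10) together with $\det C=0$ is square in $(z,h)$. Its Jacobian at $(z^*,0)$ is block triangular. The diagonal blocks are $\partial_z(E,\det B)$ and $B^*+vv^T$, and both are invertible. Newton's method started at $(z^*,tv)$ therefore converges quadratically for every sufficiently small $t$. This is in the spirit of the extended systems used to locate symmetry breaking bifurcations [18], and it gives the following alternative to the branch switch in [1].

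**Algorithm 5** *Suppose that the $S_M$-fixed branch being followed passes through a generic bifurcation with a transversal crossing. Choose a small $t\ne0$.*

1. *(3.1) Locate the zero $z^*$ of $\det B$ on the branch, and compute a unit null vector $v$ of $B^*$.*
2. *(3.2) Solve (10) and $\det C=0$ for $(z,h)$ by Newton's method, starting from $(z^*,tv)$.*
3. *(3.2) Return the equilibrium (7). Exchanging class $1$ with classes $2,\dots,M$ gives the other $M-1$.*

As in the branching theorem itself, the points produced are equilibria. Whether they are local maximizers of (1) must be checked separately.
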